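# Bayes estimation under several uncertain constraints: dominance and dihedral angles

Claude

*Autonomous unpublished manuscript*

**Summary**

A normal mean $\theta\in\mathbb R^p$ is believed to lie in a polyhedron $C$, but the positions of some or all of the facets are uncertain and are given independent, symmetric, log-concave priors. We show that the hierarchical Bayes estimator dominates the unbiased estimator on $C$, for all levels of noise and of uncertainty, if and only if no uncertain facet meets another facet at an obtuse angle. Dominance thus holds for an interval with two uncertain endpoints, and minimaxity holds for an uncertain simple order. For an uncertain tree order, the risk can exceed the minimax risk by 29%. A four-dimensional example shows that log-concavity cannot be weakened to unimodality.

## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I_p)$ with $\sigma^2$ known, and let the loss be $\|d-\theta\|^2$. Hartigan (2004) proved that, for every closed convex set $C$ with nonempty interior, the Bayes estimator for the flat prior on $C$ has risk at most $p\sigma^2$, the risk of $X$, throughout $C$. The half-line case goes back to Katz (1961). Marchand and Nicoleris (2018) found that Katz's result survives doubt about the constraint: if $\theta$ is given a flat prior on $[\alpha,\infty)$ and $\alpha\sim N(0,\tau^2)$, then the Bayes estimator dominates $X$ on $[0,\infty)$, whatever the value of $\tau$. They left the doubly bounded and multivariate cases open.

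The shape of $C$ plays no role in the first of these results, and the amount of uncertainty plays no role in the second. We ask whether this remains so when there are several uncertain bounds. Let

$$C=\{\theta\in\mathbb R^p:\ a_i'\theta\ge b_i,\ i=1,\dots,k\},\qquad \|a_i\|=1,\tag{1}$$

have nonempty interior and no redundant inequality, and let the nonempty set $U\subset\{1,\dots,k\}$ index the bounds that are in doubt. Our priors are

$$\pi(\theta|\alpha)=\prod_{i=1}^k\mathbb I\{a_i'\theta\ge\alpha_i\},\qquad \frac{\alpha_i-b_i}{\tau_i}\sim G_i\ \ (i\in U),\qquad \alpha_j=b_j\ \ (j\notin U),\tag{2}$$

with the $\alpha_i$ independent. *Which facets of $C$ can be made uncertain, to an arbitrary degree, without losing dominance on $C$?*

Theorem 1 gives the answer: exactly those facets that form no obtuse dihedral angle. The answer is the same for normal, logistic, uniform and all other symmetric log-concave laws $G_i$. It yields the theorem of Marchand and Nicoleris when $p=k=1$ and settles their doubly bounded case. Their proof counts sign changes of a risk difference that is available through the inverse Mills ratio. Ours assigns a share of the risk difference to each facet, and controls that share through a monotonicity property of the solution of a Stein equation.

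Priors of type (2) originate with O'Hagan and Leonard (1976), and Liseo and Loperfido (2003) related them to multivariate skew-normal distributions. They also arise when inequalities are replaced by probit factors, as in Riihimäki and Vehtari (2010). Interactions between constraints are known to harm projection estimators when the loss is not matched to the projection, for instance when a single coordinate is estimated (Lee, 1988; Freyberger and Kappenberg, 2026). The failure found here is of a different kind, since under our loss both the projection onto $C$ and Hartigan's estimator are always at least as good as $X$. We know of no earlier characterization of dominance for the priors (2).

Section 2 contains a representation of the risk and the one-dimensional inequality on which the dominance result rests. Section 3 gives the main theorem with examples, followed by two results on the sharpness of its conditions. Section 4 lists some remaining questions.

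## 2. Priors, risk analysis and a one-dimensional inequality

Integrating out $\alpha$ in (2) gives

$$\pi(\theta)=\prod_{i\in U}G_i\Big(\frac{a_i'\theta-b_i}{\tau_i}\Big)\prod_{j\notin U}\mathbb I\{a_j'\theta\ge b_j\}.\tag{3}$$

The conditional density in (2) is left unnormalized even when its support is bounded.

We take each $G_i$ in the class $\mathcal G$ of distribution functions $G$ such that $\log G$ is concave and $G$ has an even density $g$ that is nonincreasing on $(0,\infty)$. This class is closed under rescaling and contains every law with an even log-concave density. For $G\in\mathcal G$, let $(-\omega,\omega)$ be the interior of the support. The function $\rho=g/G$ is nonincreasing on $(-\omega,\infty)$. Since $g=\rho G$ is nondecreasing on $(-\omega,0)$, neither function can jump there. We may therefore take $g$ bounded, continuous on $(-\omega,\omega)$ and zero elsewhere.

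We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_p$ for the $N_p(0,I_p)$ density, and $R=\phi/\Phi$ for the inverse Mills ratio. Recall that $-1<R'<0$ and $0<R(s)\le1+|s|$.

### 2.1. A representation of the risk

For the rest of Section 2 we set $\sigma=1$, and a *prior* is any measurable $\pi:\mathbb R^p\to[0,1]$ with $\int\pi>0$. Put $m(x)=\int\pi(y)\phi_p(y-x)\,dy$. Under $E_\theta$, we have $X\sim N_p(\theta,I_p)$ and, given $X=x$, the vector $Y$ is drawn from the posterior density $\pi(y)\phi_p(y-x)/m(x)$. The Bayes estimator and its risk difference are

$$\delta_\pi(x)=E(Y|x),\qquad \Delta_\pi(\theta)=E_\theta\|\delta_\pi(X)-\theta\|^2-p .$$

For general $\sigma$, the risk difference at $\theta$ is $\sigma^2\Delta_{\tilde\pi}(0)$, where $\tilde\pi(y)=\pi(\theta+\sigma y)$.

**Lemma 1.** *For every prior, $E(\|Y\|^2|x)=O(1+\|x\|^2)$. If priors $\pi_n$ converge almost everywhere to a prior $\pi$, then $\Delta_{\pi_n}(\theta)\to\Delta_\pi(\theta)$ for all $\theta$.*

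**Proof.** Jensen's inequality gives $\exp\{E(\|Y-x\|^2|x)/4\}\le 2^{p/2}/m(x)$. Also $m(x)\ge J_\pi e^{-\|x\|^2}$, where $J_\pi=\phi_p(0)\int\pi(y)e^{-\|y\|^2}dy$. Hence

$$E(\|Y-x\|^2|x)\le4\|x\|^2+4\log(2^{p/2}/J_\pi).$$

If $\pi_n\to\pi$, then $J_{\pi_n}\to J_\pi>0$ and $\delta_{\pi_n}\to\delta_\pi$ pointwise, so dominated convergence applies. ∎

The next lemma is a weighted version of Hartigan's calculation. Taking $w=1$ and $v=\mathbb I_C$ gives his theorem.

**Lemma 2.** *Let $\pi=vw$ with $0\le v,w\le1$. Suppose that $w$ is Lipschitz, that $(y-\theta)'\nabla\log w(y)$ is bounded above on $\{w>0\}$, and that $v(\theta+\lambda z)\le v(\theta+z)$ for all $z$ and all $\lambda\ge1$. Then*

$$\Delta_\pi(\theta)\le E_\theta\big[(Y-\theta)'\nabla\log w(Y)\big].$$

*Equality holds if $v(\theta+\lambda z)=v(\theta+z)$ for all such $z$ and $\lambda$.*

**Proof.** Take $\theta=0$ and set

$$m_\lambda(x)=\int\pi(\lambda y)\phi_p(y-x)\,dy=\lambda^{-p}\int\pi(y)\phi_p(y/\lambda-x)\,dy .$$

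Let $\dot m$ be the derivative at $\lambda=1$. From the second expression and the identity $\operatorname{div}\delta_\pi(x)=\operatorname{tr}\operatorname{Cov}(Y|x)$,

$$\frac{\dot m(x)}{m(x)}=E\{Y'(Y-x)\,|\,x\}-p=\|\delta_\pi(x)\|^2-p+\operatorname{div}\delta_\pi(x)-x'\delta_\pi(x).$$

Stein's (1981) identity applies by Lemma 1, and gives $\Delta_\pi(0)=E_0[\dot m(X)/m(X)]$.

For $\lambda>1$ we have $\pi(\lambda y)-\pi(y)\le v(y)\{w(\lambda y)-w(y)\}$. Insert this in the first expression for $m_\lambda$, divide by $\lambda-1$ and let $\lambda\downarrow1$. Since $w$ is Lipschitz and $\nabla w=0$ almost everywhere on $\{w=0\}$,

$$\dot m(x)\le\int v(y)\,y'\nabla w(y)\,\phi_p(y-x)\,dy=m(x)\,E\{Y'\nabla\log w(Y)\,|\,x\}.$$

Both inequalities are equalities when $v$ is invariant under dilation. ∎

**Corollary 1.** *Consider the prior (3) and $\theta\in C$. Put $\eta_i=a_i'\theta-b_i\ge0$ and $S_i=a_i'Y-b_i$, and let $\rho_i$ be the logarithmic derivative of $G_i(\cdot/\tau_i)$. Then*

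$$\Delta_\pi(\theta)\le\sum_{i\in U}E_\theta\big[(S_i-\eta_i)\rho_i(S_i)\big],\tag{4}$$

*with equality if $\eta_j=0$ for all $j\notin U$.*

**Proof.** In Lemma 2, let $w$ and $v$ be the first and second products in (3). For $G\in\mathcal G$ and $s\ge0$ we have $sg(s)\le G(s)$, so that $(s-\eta_i)\rho_i(s)\le1$. ∎

This upper bound also shows that the expectations in (4) are well defined and may be computed by conditioning.

### 2.2. An uncertain lower bound combined with a decreasing factor

For $G\in\mathcal G$, define

$$f(s)=\frac1{\phi(s)}\int_s^\infty u\,g(u)\phi(u)\,du .$$

This function is locally Lipschitz and solves the Stein equation (Stein, 1972)

$$sf(s)-f'(s)=sg(s)\qquad\text{almost everywhere.}\tag{5}$$

**Lemma 3.** *The function $f$ is even and satisfies $0\le f\le g$. The ratio $\kappa=f/G$ is nonincreasing on $(-\omega,\infty)$ and strictly decreasing on $(-\omega,0)$.*

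**Proof.** The integrand is odd, so $f$ is even. For $s\ge0$, the monotonicity of $g$ and the formula $\int_s^\infty u\phi(u)\,du=\phi(s)$ give $0\le f(s)\le g(s)$. By (5), $f'=s(f-g)\le0$ on $(0,\infty)$, so $\kappa$ is nonincreasing there.

Now let $0<t<\omega$, and put $\bar G=1-G$ and $\lambda=g(t)/\bar G(t)$. As $\kappa(-t)=f(t)/\bar G(t)$, equation (5) gives

$$\frac{d}{dt}\,\kappa(-t)=\frac{(t+\lambda)f(t)-tg(t)}{\bar G(t)}.\tag{6}$$

The log-concavity of $\bar G$ implies $\bar G(t+z)\le\bar G(t)e^{-\lambda z}$ for $z\ge0$. Substituting $u=\sqrt{t^2+2tz}$ and later integrating by parts, we obtain

$$\begin{aligned}
f(t)&=t\int_0^\infty g\big(\sqrt{t^2+2tz}\big)\,e^{-tz}\,dz\;>\;t\int_0^\infty g(t+z)\,e^{-tz}\,dz\\
&=t\Big\{\bar G(t)-t\int_0^\infty\bar G(t+z)\,e^{-tz}\,dz\Big\}\\
&\ge t\,\bar G(t)\Big(1-\frac t{t+\lambda}\Big)=\frac{t\,g(t)}{t+\lambda}.
\end{aligned}$$

The first inequality is strict because $\sqrt{t^2+2tz}<t+z$ and $g$ is nonincreasing and nonconstant on $(t,\infty)$. Thus (6) is positive. Continuity of $\kappa$ at $0$ completes the proof. ∎

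**Lemma 4.** *Let $p=1$ and consider a prior $\pi=G\psi$, where $G\in\mathcal G$ and $\psi:\mathbb R\to[0,1]$ is nonincreasing. Then*

$$E_\eta\big[(Y-\eta)\rho(Y)\big]<0\qquad\text{for all }\eta\ge0 .$$

**Proof.** Fix $x$ and put $H(y)=f(y)\phi(y-x)$. By (5) and Lemma 3,

$$(y-\eta)g=(y-\eta)f-f'-\eta(g-f)\le(y-\eta)f-f',$$

and therefore

$$(y-\eta)g(y)\phi(y-x)\le(x-\eta)H(y)-H'(y).\tag{7}$$

The function $H$ is nonnegative, vanishes at $\pm\infty$ and has an integrable derivative. Each set $\{\psi>t\}$ is a left half-line, the whole line or empty. Hence

$$\int\psi(y)H'(y)\,dy=\int_0^1\!\int_{\{\psi>t\}}H'(y)\,dy\,dt\ge0 .$$

Multiplying (7) by $\psi(y)/m(x)$ and integrating, we find

$$E\{(Y-\eta)\rho(Y)\,|\,x\}\le(x-\eta)K(x),\qquad K(x)=E\{\kappa(Y)\,|\,x\}.$$

The posterior density is positive on some nonempty interval $(-\omega,s_0)$. Lemma 3 thus gives $K'(x)=\operatorname{Cov}\{\kappa(Y),Y\,|\,x\}<0$. Consequently

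$$E_\eta[(X-\eta)K(X)]=E_\eta\big[(X-\eta)\{K(X)-K(\eta)\}\big]<0. \qquad ∎$$

**Example 1 (normal bound).** For $G(s)=\Phi(s/\tau)$, we have $f=\tau^2g/(1+\tau^2)$. In this case Lemma 3 reduces to the monotonicity of the inverse Mills ratio. Corollary 1 and Lemma 4 with $\psi=1$ then give the minimaxity theorem of Marchand and Nicoleris (2018). The freedom to choose $\psi$ is what allows further constraints to be added.

## 3. Dominance and minimaxity of the hierarchical Bayes estimators for $\theta\in C$

### 3.1. The angle condition

Let $F_i=\{\theta\in C:a_i'\theta=b_i\}$. For $p\ge2$, two facets $F_i$ and $F_j$ are *adjacent* if their intersection has dimension $p-2$. Their dihedral angle is then $\arccos(-a_i'a_j)$, which is obtuse exactly when $a_i'a_j>0$. For $p=1$ there are no adjacent facets. Consider the condition

**(A)** *No facet $F_i$ with $i\in U$ forms an obtuse angle with an adjacent facet.*

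We need two more lemmas. The first is a classical type of fact from the theory of reflection groups (see Coxeter, 1934), and we include its short proof.

**Lemma 5.** *Condition (A) holds if and only if $a_i'a_j\le0$ for all $i\in U$ and all $j\ne i$.*

**Proof.** Only the direct implication for $p\ge2$ needs an argument. Fix $i\in U$. Within its hyperplane, $F_i$ is defined by the inequalities of the adjacent facets. Under (A), these inequalities are preserved by the projection $P\theta=\theta-(a_i'\theta-b_i)a_i$ for $\theta\in C$. So $P$ maps $C$ into $F_i$. Given any $j\ne i$, choose $\theta\in F_j\setminus F_i$. Then

$$b_j\le a_j'P\theta=b_j-(a_i'\theta-b_i)\,a_i'a_j,$$

which forces $a_i'a_j\le0$. ∎

The second lemma identifies the source of failure, namely a sharp bound and a diffuse bound meeting at an obtuse angle.

**Lemma 6.** *Let $a_1,a_2$ be unit vectors with $a_1'a_2>0$, let $G\in\mathcal G$, and put $\pi_t(y)=G(a_1'y/t)\,\mathbb I\{a_2'y\ge0\}$. With $Z\sim N(0,1)$,*

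$$\lim_{t\to\infty}t\,\Delta_{\pi_t}(0)=2g(0)\,a_1'a_2\,E[R(Z)]>0 .$$

**Proof.** Let $m_t$ be the marginal density for $\pi_t$. By the equality case of Lemma 2,

$$t\,\Delta_{\pi_t}(0)=\int\phi_p(x)\frac{N_t(x)}{m_t(x)}\,dx,\qquad N_t(x)=\int_{a_2'y\ge0}a_1'y\;g(a_1'y/t)\,\phi_p(y-x)\,dy .\tag{8}$$

For fixed $x$, the ratio $N_t(x)/m_t(x)$ tends to $2g(0)\,a_1'\{x+R(a_2'x)a_2\}$. This has the stated expectation, so it remains to dominate the integrand.

Let $Q=\{y:a_1'y\ge0,\ a_2'y\ge0\}$, and let $x^+$ be the projection of $x$ onto this cone. Then $\|x-x^+\|^2=\|x\|^2-\|x^+\|^2$. Since $\pi_t\ge1/2$ on $Q$ and $x^++Q\subset Q$,

$$m_t(x)\ge\frac12\int_{z\in Q,\ \|z\|\le1}\phi_p(x^++z-x)\,dz\ \ge\ c_1\,\phi_p(x)\exp\big\{\tfrac12\|x^+\|^2-\|x\|\big\},$$

with $c_1>0$ free of $t$ and $x$. By the Cauchy–Schwarz inequality,

$$|N_t(x)|\le g(0)(1+\|x\|)\,\Phi(a_2'x)^{1/2}\le g(0)(1+\|x\|)\exp\big\{-\tfrac14\min(a_2'x,0)^2\big\}.$$

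The integrand in (8) is therefore bounded in absolute value by a constant times $(1+\|x\|)\,e^{\|x\|-q(x)}$, where

$$q(x)=\tfrac12\|x^+\|^2+\tfrac14\min(a_2'x,0)^2 .$$

The function $q$ is continuous and positively homogeneous of degree two. If $x\ne0$ and $x^+=0$, then $x'y\le0$ for all $y\in Q$. As $a_2$ is interior to $Q$, this gives $a_2'x<0$. Thus $q$ is positive off the origin, so $q(x)\ge c_2\|x\|^2$ for some $c_2>0$, and the bound is integrable. ∎

**Theorem 1.** *Fix $C$ as in (1), a nonempty set $U$, and $G_i\in\mathcal G$ for $i\in U$. Let $\delta_\pi$ be the Bayes estimator for the prior (3).*

*(a) If (A) holds, then for all $\sigma>0$ and all $\tau_i>0$,*

$$E_\theta\|\delta_\pi(X)-\theta\|^2<p\sigma^2\qquad\text{for every }\theta\in C .$$

*(b) If (A) fails, then there exist $\sigma>0$, $\tau_i>0$ and $\theta\in C$ such that $E_\theta\|\delta_\pi(X)-\theta\|^2>p\sigma^2$. If all the bounds are uncertain, or if all the $b_i$ are zero, then $\sigma$ may be prescribed.*

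**Proof.** (a) By rescaling, we take $\sigma=1$. We show that each term of (4) is negative. Fix $i\in U$, and let $\pi_{-i}$ be the product (3) with its $i$th factor removed. Each remaining factor is a nondecreasing function of some $a_j'\theta$, and $a_i'a_j\le0$ by Lemma 5. So $\pi_{-i}$ is nonincreasing in the direction $a_i$.

Write $X=(b_i+V)a_i+X_\perp$, where $X_\perp$ is orthogonal to $a_i$. Then $V\sim N(\eta_i,1)$ independently of $X_\perp$. Given $X$, the density of $S_i$ at $s$ is proportional to $G_i(s/\tau_i)\,\psi(s)\,\phi(s-V)$, with

$$\psi(s)=\int_{a_i^\perp}\pi_{-i}\big((b_i+s)a_i+z\big)\,\phi_{p-1}(z-X_\perp)\,dz .$$

For $p=1$ the integration is absent. The function $\psi$ is nonincreasing, takes values in $[0,1]$, and depends on $X$ only through $X_\perp$. Conditionally on $X_\perp$, the pair $(V,S_i)$ is therefore distributed as the pair $(X,Y)$ of Lemma 4, with $G=G_i(\cdot/\tau_i)$ and $\eta=\eta_i$. Hence

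$$E_\theta\big[(S_i-\eta_i)\rho_i(S_i)\,\big|\,X_\perp\big]<0 .$$

Averaging over $X_\perp$ and summing over $i\in U$ proves (a).

(b) Let $F_i$, with $i\in U$, be adjacent to $F_j$ with $a_i'a_j>0$. By Lemma 6, we can fix $t$ such that the prior

$$\pi^*(y)=G_i(a_i'y/t)\,\mathbb I\{a_j'y\ge0\}$$

has $\Delta_{\pi^*}(0)>0$. Choose $\theta$ in the relative interior of $F_i\cap F_j$. Such a point lies on no other facet, so $\eta_i=\eta_j=0$ and $\eta_l>0$ for $l\ne i,j$.

The $l$th factor of $\tilde\pi(y)=\pi(\theta+\sigma y)$ is either $G_l\{(\eta_l+\sigma a_l'y)/\tau_l\}$ or $\mathbb I\{\eta_l+\sigma a_l'y\ge0\}$. Take $\sigma=1/n$, $\tau_i=t/n$, and $\tau_l=1/n^2$ for the other $l\in U$. Then $\tilde\pi\to\pi^*$ almost everywhere, and Lemma 1 gives $\Delta_{\tilde\pi}(0)>0$ for large $n$.

If all the bounds are uncertain and $\sigma$ is prescribed, take instead $\tau_i=t\sigma$, $\tau_j=1/n$, and $\tau_l=n$ for $l\ne i,j$. Now $\tilde\pi\to2^{2-k}\pi^*$ almost everywhere, with the same conclusion. If all the $b_i$ are zero, then multiplying $\theta$, $\sigma$ and the $\tau_l$ by a common positive factor leaves $\tilde\pi$ unchanged, so any $\sigma$ can be reached. ∎

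When the $a_i$ are linearly independent, the minimax risk on $C$ equals $p\sigma^2$ (Tsukuma and Kubokawa, 2008; Marchand and Strawderman, 2012, Section 3(D)). This gives the following.

**Corollary 2.** *If $a_1,\dots,a_k$ are linearly independent, then $\delta_\pi$ is minimax on $C$ for all $\sigma$ and all $\tau_i$ if and only if (A) holds.*

**Example 2 (two uncertain endpoints).** For $C=[m_1,m_2]$, the two normals are opposite. Hence the Bayes estimator for

$$\pi(\theta)=\Phi\Big(\frac{\theta-m_1}{\tau_1}\Big)\,\Phi\Big(\frac{m_2-\theta}{\tau_2}\Big)$$

has risk below $\sigma^2$ on all of $[m_1,m_2]$, with no restriction on $\tau_1$, $\tau_2$, $\sigma$ or the length of the interval. Either factor may be replaced by any member of $\mathcal G$. Condition (A) also holds for boxes and for the simplex $\{\theta\ge0,\ \sum_i\theta_i\le1\}$.

**Example 3 (order restrictions).** The facets of the cone defined by a partial order correspond to the relations $\theta_u\le\theta_v$ in which $v$ is an immediate successor of $u$. The normals are $(e_v-e_u)/\sqrt2$. Two of them have a positive inner product exactly when the two relations share their lower element or share their upper element.

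A relation $\theta_u\le\theta_v$ can therefore be made uncertain, with dominance at all scales, if and only if $v$ is the only immediate successor of $u$ and $u$ is the only immediate predecessor of $v$. All the relations can be made uncertain if and only if the order is a disjoint union of chains. In particular,

$$\pi(\theta)=\prod_{i=1}^{p-1}G_i\Big(\frac{\theta_{i+1}-\theta_i}{\tau_i}\Big)$$

always yields a minimax estimator on $\theta_1\le\dots\le\theta_p$. The corresponding statement is false for tree, umbrella and two-way orders.

**Remark 1.** Theorem 1 has three direct extensions.

(a) If $X\sim N_p(\theta,\sigma^2\Sigma)$ and the loss is $(d-\theta)'\Sigma^{-1}(d-\theta)$, a linear change of variables turns (A) into $\operatorname{Cov}(a_i'X,a_j'X)\le0$ for $i\in U$ and $j\ne i$. This covers the simple order with unequal sample sizes.

(b) In part (a), the certain constraints may be replaced by any closed convex set $D$ such that $D-sa_i\subset D$ for all $s\ge0$ and $i\in U$, provided that the resulting $C$ has nonempty interior. The proof only uses the monotonicity of $\mathbb I_D$ along the $a_i$ and along rays from $\theta$.

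(c) Consider predicting an independent $N_p(\theta,\tilde\sigma^2I_p)$ vector under Kullback–Leibler loss. Brown, George and Xu (2008) show that the risk of the Bayes predictive density for $\pi$, minus that for the flat prior on $\mathbb R^p$, equals $\frac12\int_{s_0}^{\sigma^2}s^{-2}D_s(\theta)\,ds$. Here $s_0=\sigma^2\tilde\sigma^2/(\sigma^2+\tilde\sigma^2)$, and $D_s$ is the quadratic risk difference at variance $s$. Under (A), this integral is negative on $C$.

### 3.2. Obtuse angles with a common scale

The proof of Theorem 1(b) uses very unequal scales and produces a small excess risk. With many constraints, any fixed obtuse angle causes a large excess, even when all the bounds have the same normal prior. Let $s_*$ maximize $sR(s)$, and put $c_*=s_*R(s_*)$ and $t_*=R(s_*)/s_*$. Numerically, $s_*\approx0.84$ and $c_*\approx0.2945$.

**Theorem 2.** *Suppose that $a_i'a_j=\gamma\in(0,1)$ for all $i\ne j$ and that all the $b_i$ are zero. Let the $k$ bounds be independent $N(0,\tau^2)$, with $\tau^2=t_*k\gamma\sigma^2$. Then, for an absolute constant $A$,*

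$$c_*k-\frac A\gamma\ \le\ \frac{E_0\|\delta_\pi(X)\|^2}{\sigma^2}-p\ \le\ c_*k .$$

**Proof.** Take $\sigma=1$, and put $h(s)=sR(s)$. Corollary 1 gives

$$\Delta_\pi(0)=\sum_{i=1}^kE_0\big[h(a_i'Y/\tau)\big],\tag{9}$$

and the upper bound follows. Integration by parts gives

$$\delta_\pi(x)=x+\sum_ir_i(x)\,a_i,\qquad r_i(x)=\tau^{-1}E\{R(a_i'Y/\tau)\,|\,x\}>0 .$$

Only $k$ dimensions of $X$ are modified, so $\Delta_\pi(0)\ge-k$. If $\tau<1$, then $1/\gamma>t_*k$, and the lower bound holds for any $A\ge(1+c_*)/t_*$.

Assume now that $\tau\ge1$, and put $u=u(x)=\gamma\tau^{-1}\sum_jr_j(x)$. Then

$$a_i'\delta_\pi(x)=a_i'x+(1-\gamma)r_i+\tau u,\qquad t_*u=\frac1k\sum_iE\{R(a_i'Y/\tau)\,|\,x\}.\tag{10}$$

The posterior is a $N_p(x,I_p)$ density multiplied by a log-concave function, so $\operatorname{Var}(a_i'Y|x)\le1$ (Brascamp and Lieb, 1976). Since $R$ is decreasing and 1-Lipschitz, and $a_i'\delta_\pi(x)\ge a_i'x$,

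$$r_i\le R\big(a_i'\delta_\pi(x)/\tau\big)+1\le2+|a_i'x| .$$

With $\|\cdot\|_2$ denoting the $L^2$ norm under $E_0$, the first identity in (10) now gives $\|a_i'Y-\tau u\|_2\le1+1+3=5$. The second identity, together with $t_*s_*=R(s_*)$ and the monotonicity of $R$, gives

$$t_*|u-s_*|\le|t_*u-R(u)|\le\frac1{k\tau}\sum_iE\big(|a_i'Y-\tau u|\,\big|\,x\big).$$

Therefore $\|a_i'Y/\tau-s_*\|_2\le5(1+1/t_*)/\tau$.

Finally, $h$ is smooth, $h'(s_*)=0$ and $|h(s)|\le|s|(1+|s|)$. Hence $h(s)\ge c_*-A_0(s-s_*)^2$ for all $s$, with $A_0$ an absolute constant. Substituting in (9) and using $k/\tau^2=1/(t_*\gamma)$ proves the lower bound. ∎

**Example 4 (treatments versus control).** For the tree order $\theta_0\le\theta_i$, $i=1,\dots,k$, we have $p=k+1$ and $\gamma=1/2$. When all the means are equal and $\tau$ is as in Theorem 2, the ratio of the risk of $\delta_\pi$ to the minimax risk tends to $1+c_*\approx1.29$ as $k\to\infty$. For the simple order, with the same number of uncertain bounds, this ratio is always below $1$.

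### 3.3. The role of log-concavity

Log-concavity of the $G_i$ enters the dominance proof through Lemma 3. The next result shows that symmetry and unimodality alone are not enough.

**Theorem 3.** *Let $p=k=4$ and $\sigma=1$. There are linearly independent unit vectors $a_i$ with $a_i'a_j\le0$ for $i\ne j$, and laws $G_i$ with bounded symmetric unimodal densities, such that $\pi(\theta)=\prod_iG_i(a_i'\theta)$ satisfies $\Delta_\pi(0)>0$.*

**Proof.** We **(i)** construct a prior on $\mathbb R^3$ with a positive risk difference at $0$, and then **(ii)** approximate it by priors of the required form.

**(i)** Begin with the prior

$$v(y)=\tfrac13\big(1+\mathbb I\{y_1\ge0\}\big)\,\mathbb I\{y_2\ge0,\ y_3\ge0\}.$$

Under this prior and $\theta=0$, the coordinates of $Y$ are independent. Both $Y_2$ and $Y_3$ have the bounded density $\int R(x)\phi(y-x)\,dx$ on $[0,\infty)$. The density of $Y_1$ is $(1+\mathbb I\{y\ge0\})\,\nu(y)$, where

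$$\nu(y)=\int\frac{\phi(x)\phi(y-x)}{1+\Phi(x)}\,dx,\qquad \nu'(0)=\int\frac{x\,\phi^2(x)}{1+\Phi(x)}\,dx<0 .$$

The functions $\nu$, $\nu'$ and $\nu''$ are bounded. We can thus fix $c>0$ so small that $W=c(Y_2+Y_3)$ satisfies $\beta=-E[\nu'(-W)]>0$.

Put $\ell(y)=y_1+c(y_2+y_3)$ and $L=\ell(Y)$. Since $P(W\le s)=O(s^2)$ as $s\to0$, the density of $L$ near $0$ is

$$E[\nu(s-W)]+E\big[\nu(s-W)\,\mathbb I\{W\le s\}\big]=E[\nu(-W)]-\beta s+O(s^2).$$

Hence $M=E[L\,\mathbb I\{|L|<h\}]=-\tfrac23\beta h^3+O(h^4)$, and we fix $h>0$ such that $M<0$.

Let $B(s)=\max\{-1,\min(s,1)\}$. For $0<\varepsilon<1/2$, set

$$\pi^\varepsilon(y)=\tfrac12\,v(y)\,\big\{1-\varepsilon B(\ell(y)/h)\big\}.$$

As $v$ is invariant under dilation, Lemma 2 gives

$$\Delta_{\pi^\varepsilon}(0)=-\varepsilon\,E_0^{\varepsilon}\Big[\frac{L\,\mathbb I\{|L|<h\}}{h-\varepsilon L}\Big],$$

where $E^\varepsilon_0$ refers to the prior $\pi^\varepsilon$. The ratio of the posterior densities for $\pi^\varepsilon$ and $v$ lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal. Therefore $\Delta_{\pi^\varepsilon}(0)/\varepsilon\to-M/h>0$ as $\varepsilon\to0$. Fix $\varepsilon$ such that $\Delta_{\pi^\varepsilon}(0)>0$.

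**(ii)** Regard $\pi^\varepsilon$ as a prior on $\mathbb R^4$ that is constant in $y_4$. This does not change its risk difference. Let $a_i=e_i$ for $i\le3$, and let $a_4$ be the unit vector in the direction $(-1,-c,-c,1/n)'$. These vectors are linearly independent and have nonpositive inner products.

Let $H_r$ be the uniform distribution function on $[-r,r]$, and put $h'=h/\sqrt{1+2c^2}$. Take

$$G_1=\tfrac13H_{1/n}+\tfrac23H_n,\qquad G_2=G_3=H_{1/n},\qquad G_4=\varepsilon H_{h'}+(1-\varepsilon)H_n .$$

These laws have bounded symmetric unimodal densities, and $\prod_iG_i(a_i'y)\to\pi^\varepsilon(y)$ almost everywhere as $n\to\infty$. By Lemma 1, any sufficiently large $n$ gives the required example. ∎

## 4. Concluding Remarks

Convexity alone guarantees that a flat prior on a known constraint set does no harm. When the bounds are uncertain separately, a guarantee valid at all scales holds exactly under the angle condition (A). If every facet is uncertain and $C$ is bounded, the sets that qualify are the non-obtuse polytopes, which are orthogonal products of non-obtuse simplices (Coxeter, 1934). The estimators studied here need not take values in $C$. If such values are required, projection onto $C$ preserves the dominance.

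Two questions are not settled. For a polyhedron with an obtuse angle, we have not described the set of scales $(\tau_i)$ for which dominance persists. Also, Theorem 3 uses specially chosen mixtures, and we do not know whether Theorem 1(a) holds for familiar heavy-tailed laws such as Student's.

## References

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.* 36, 1156–1170.

Coxeter, H.S.M. (1934). Discrete groups generated by reflections. *Ann. of Math.* 35, 588–621.

Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

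Hartigan, J.A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* 67, 285–288.

Katz, M.W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* 32, 136–142.

Lee, C.I.C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.* 16, 751–758.

Liseo, B. and Loperfido, N. (2003). A Bayesian interpretation of the multivariate skew-normal distribution. *Statist. Probab. Lett.* 61, 395–401.

Marchand, É. and Nicoleris, T. (2018). Inference for a constrained parameter in presence of an uncertain constraint. arXiv:1806.02594.

Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli* 18, 635–643.

O'Hagan, A. and Leonard, T. (1976). Bayes estimation subject to uncertainty about parameter constraints. *Biometrika* 63, 201–203.

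Riihimäki, J. and Vehtari, A. (2010). Gaussian processes with monotonicity information. *Proc. 13th Int. Conf. on Artificial Intelligence and Statistics*, 645–652.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 2, 583–602.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tsukuma, H. and Kubokawa, T. (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Anal.* 99, 141–164.
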